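\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{tikz}

\newcommand{\E}{\mathbb{E}}
\newcommand{\BAT}{\mathit{BAT}}
\newcommand{\WIN}{\mathit{WIN}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}

\begin{document}
\title{Scheduling Data Transfers in Random Batches: A Cube-Root Law for the Worst-Case Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scheduling Data Transfers in Random Batches}
\institute{}
\maketitle

\begin{abstract}
A runtime system that overlaps data transfers with computations usually sees only some of its tasks at a time. We ask what this costs in the model of Kumar, Eyraud-Dubois and Krishnamoorthy: one link, one processor, and a memory of capacity $C$ in which a task occupies a space equal to its transfer time. An arbitrary set of tasks is submitted in uniformly random order and cut into batches of $k$ tasks, and each batch is scheduled optimally. We prove that the expected makespan exceeds the optimum by $O(Ck^{-1/3})$ per task, and that in the worst case this is tight up to a polylogarithmic factor in $k$. With ample memory the exponent is $1/2$. More generally, if the tasks have at most $D$ different sizes, the worst-case loss per task is $C\min\{k^{-1/3},\sqrt{D/k}\}$ up to a polylogarithmic factor. For $D\ge 8\log_2k$, the lower bound holds even for a scheduler that uses a sliding window of $k$ tasks and knows the whole submission order in advance.

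\keywords{Communication Scheduling \and Limited Memory \and Flow Shop \and Batches \and Random Order.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Task-based runtime systems hide communication by fetching the input of one task while another task is computed. Fetched data must be stored, so the overlap depends on the memory capacity and on the order of the transfers. Kumar, Eyraud-Dubois and Krishnamoorthy~\cite{kek} formulate this as a scheduling problem, called $DT$. They prove it NP-complete and evaluate heuristics on traces of two chemistry kernels, for capacities between $m_c$ and $2m_c$, where $m_c$ is the largest memory requirement of a task.

Their last experiment reflects the fact that a runtime does not see all tasks at once. They cut each trace into batches of 100 tasks, schedule the batches in succession, and observe much the same behavior as on whole traces. This suggests a question that, to our knowledge, has not been studied: \emph{how fast does the loss caused by batching vanish as the batch size $k$ grows?}

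Two conventions isolate this loss. First, each batch is scheduled optimally, so that errors of a heuristic are not counted. Second, the set of tasks is arbitrary, but it is submitted in random order. Against an adversarial order the loss does not vanish, since all communication intensive tasks can be submitted before all compute intensive ones.

One may expect a loss of order $k^{-1/2}$ per task, as this is the relative error of a sample of size $k$. That is correct when memory is ample. We show that with limited memory the worst-case exponent is $1/3$. The reason is that an efficient schedule may have to keep tasks waiting in memory, and the kinds of tasks it keeps form a state that is expensive to change. A long schedule visits each useful state once, whereas a batched schedule must visit most of them again and again. Our contributions are the following, where $C$ is the capacity and $D$ bounds the number of different task sizes.

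\begin{itemize}[label=$\bullet$]
\item On every instance, optimal batches lose $O(C\min\{k^{-1/3},\sqrt{D/k}\})$ per task in expectation (Theorem~\ref{th:upper}).
\item For all large $k$ and all $D\ge8\log_2k$, there are instances with $C<2m_c$ that match this bound up to a factor $O(\log^7k)$, even for a clairvoyant sliding window (Theorem~\ref{th:lower}). For smaller $D$, a simple example matches it for batches up to a factor $O(\sqrt{\log k})$ (Proposition~\ref{prop:ample}).
\item The optimal makespan of $n$ tasks exceeds their steady-state time by $O(Cn^{2/3})$, and this exponent is best possible (Lemma~\ref{lem:round} and Proposition~\ref{prop:gap}). Hence the loss can occur even if all batches are identical.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} defines the problem and proves the upper bounds. Section~\ref{sec:lower} constructs the hard instances, and Section~\ref{sec:conclusion} summarizes the results and their limits.

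\section{Related Work}
\label{sec:related}

Without a memory limit, $DT$ is the two-machine flow shop solved by Johnson~\cite{johnson}. Papadimitriou and Kanellakis~\cite{pk} proved hardness when the number of waiting tasks is bounded. The model in which a task occupies a space equal to its first processing time also arises in multimedia prefetching, where Lin et al.~\cite{lin} proved it strongly NP-hard. An optimal schedule may need different orders on the two resources~\cite{fz,kek}, and our hard instances rely on this freedom. Kononov et al.~\cite{kmz} showed that Johnson's makespan is attainable when the capacity is at least $4.5$ times the longest operation. In all these results the scheduler may order the whole instance freely.

Bin packing is the closest problem for which the corresponding rates are known. Rhee and Talagrand~\cite{rt} showed that the optimum for $k$ independent items deviates from its asymptotic value on the scale $\sqrt k$. The gap between integral and fractional packings is $O(\log^2k)$ by Karmarkar and Karp~\cite{kk}, and $O(\log k)$ by Hoberg and Rothvoss~\cite{hr}. We show that the analogous gap for $DT$ is polynomial. Our upper bound uses the linear grouping of Fernandez de la Vega and Lueker~\cite{fl} and the iterated rounding of~\cite{kk}. It also matches a sample into the population by domination, as is usual in stochastic bin packing.

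The sliding window considered here is the reordering buffer of R\"acke et al.~\cite{rsw}. Gutin et al.~\cite{gjy} study bin packing with adversarial batches, and Grandoni et al.~\cite{glr} study facility location with adversarial batches that arrive in random order. In our setting the contents of the batches are random. Finally, our construction uses large, mutually exclusive tasks to create slots that small tasks must fill. This device comes from the hardness proofs in~\cite{pk,kek}.

\section{Batch Scheduling Problem Formulation}
\label{sec:model}

\noindent\textbf{Problem $DT$}~\cite{kek}: An instance $I$ is a multiset of $n$ tasks. Task $i$ needs a transfer of length $CM_i\ge0$ on the link, and afterwards a computation of length $CP_i\ge0$ on the processor. Each resource performs its operations one after the other, without preemption, and the two orders may differ. Task $i$ has \emph{size} $CM_i\le C$. It occupies that much memory from the start of its transfer up to, but excluding, the end of its computation. The occupied memory may never exceed $C$. The minimum makespan is denoted by $\mu(I)$.

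\medskip
For a multiset $G$ of tasks, $CM(G)$ and $CP(G)$ denote the total times, and $NG$ denotes $N$ copies of $G$. The \emph{type} of task $i$ is the pair $(CM_i,CP_i)$. A task \emph{dominates} another if both of its times are at least as large. Logarithms are in base $2$.

The tasks are submitted in uniformly random order. For $1\le k\le n$ we consider two restrictions on the scheduler.
\begin{enumerate}[label=\roman*)]
\item \emph{Batches.} The submission order is cut into batches $J_1,J_2,\dots$ of $k$ tasks, the last one possibly shorter. Each batch is scheduled optimally and starts when the previous one ends. The expected makespan is $\BAT_k(I)=\E\sum_j\mu(J_j)$.
\item \emph{Sliding window.} For every $j$, the $j$th task transferred must be among the first $j+k-1$ tasks submitted. The best such schedule is chosen with knowledge of the whole submission order. Its expected makespan is $\WIN_k(I)$.
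\end{enumerate}
Batches respect the window condition, so
\[
\mu(I)\le \WIN_k(I)\le \BAT_k(I).
\]
We prove upper bounds for $\BAT_k$ and the main lower bound for $\WIN_k$. Both therefore cover intermediate rules, such as letting the transfers of a batch overlap the last computations of the previous one. Throughout,
\[
\varepsilon(k,D)=\min\bigl\{k^{-1/3},\sqrt{D/k}\bigr\}.
\]

\subsection{Special case: Ample Memory}

Let $p_{\max}$ be the longest transfer or computation time. Kononov et al.~\cite[Section~3]{kmz} prove that if $C\ge4.5\,p_{\max}$, then $\mu$ equals the makespan of Johnson's schedule with infinite memory. We use this result only in the following proposition.

\begin{proposition}\label{prop:ample}
If $C\ge4.5\,p_{\max}$, then $\BAT_k(I)\le\mu(I)+6np_{\max}/\sqrt k$. Conversely, for every $k$ there are arbitrarily large instances with a single task size, $p_{\max}=2$ and $C=9$, for which $\BAT_k(I)\ge\mu(I)+\Omega(n/\sqrt k)$.
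\end{proposition}

\begin{proof}
Johnson's order puts the tasks with $CM_i\le CP_i$ first, and its makespan is $\sum_{i\le j}CM_i+\sum_{i\ge j}CP_i$ for some $j$. Either $CM_i\le CP_i$ for all $i<j$, or $CP_i\le CM_i$ for all $i>j$. Hence a batch $J$ satisfies $\mu(J)\le\max\{CM(J),CP(J)\}+p_{\max}$. Each of the two sums has mean at most $|J|\mu(I)/n$ and standard deviation at most $p_{\max}\sqrt k$. Thus $\E\mu(J)\le|J|\mu(I)/n+3p_{\max}\sqrt k$, and there are at most $2n/k$ batches.

For the converse, let $2k$ divide $n$, and take $n/2$ tasks of type $(1,2)$ and $n/2$ of type $(1,0)$. Alternating them gives makespan $n+1$ with at most three tasks in memory. A batch with $\xi$ tasks of the first type needs time at least $\max\{k,2\xi\}$. As $n\to\infty$, the law of $\xi$ tends to the binomial law with parameters $k$ and $1/2$, for which this maximum has mean $k+\Omega(\sqrt k)$. \qed
\end{proof}

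\subsection{Limited Memory}

In this subsection we scale time so that $C=1$. We start with four elementary facts.

\begin{lemma}\label{lem:basic}
The optimal makespan has the following properties.
\begin{enumerate}[label=\roman*)]
\item $\mu(I+J)\le\mu(I)+\mu(J)$. Deleting tasks or decreasing their times does not increase $\mu$.
\item Increasing computation times by a total of $\Delta$ increases $\mu$ by at most $\Delta$.
\item Replacing a computation time $b>1$ by $1$ decreases $\mu$ by exactly $b-1$.
\item For every integer $g\ge1$, the instance $I$ can be partitioned into groups $G$ of at most $g$ tasks such that $\sum_G\mu(G)\le\mu(I)+|I|/g$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Concatenate the schedules for the first claim, and keep all start times for the second.

ii) Take an optimal schedule and form a precedence graph on its operations. It contains the orders of the two resources and an arc from each transfer to its computation. It also contains a \emph{memory arc} from the computation of $i$ to the transfer of $j$ whenever $CM_j>0$ and that computation ends no later than that transfer starts. The graph is acyclic, since a cycle would contain a memory arc and hence an operation of positive length.

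Every timing that respects the arcs respects the capacity. Indeed, if some tasks of positive size are together in memory, no memory arc joins two of them. Their memory intervals in the original schedule then intersect pairwise, so they have a common point. The makespan of the earliest timing is the length of a longest path, and this length grows by at most $\Delta$.

iii) By ii), the decrease is at most $b-1$. In an optimal schedule, all tasks whose transfers overlap the long computation are in memory just before it ends. The link is therefore busy for at most one time unit during this computation. Cut $b-1$ units of the remaining time out of the time axis. The other operations keep their lengths, and the remaining instants keep their memory contents.

iv) In an optimal schedule, cut the computation order into groups of $g$ tasks, the last one possibly shorter. Let $t_j$ be the end of the last computation of group $j$. The first group has makespan at most $t_1$. The tasks of group $j+1$ whose transfers start before $t_j$ are all in memory just before $t_j$, so their transfer times sum to at most $1$. Keep only this group and cut out the idle time of the link before $t_j$. This gives a schedule of length at most $t_{j+1}-t_j+1$. There are at most $|I|/g$ groups after the first. \qed
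\end{proof}

By iii), truncating all computation times at $1$ subtracts the same amount from $\mu(I)$ and from $\BAT_k(I)$. It also subtracts this amount from the \emph{steady-state time}
\[
\lambda(I)=\inf_{N\ge1}\frac{\mu(NI)}{N}.
\]
In the rest of the subsection we may thus assume $CP_i\le1$ for all $i$. Adding one task then increases $\mu$ by at most $2$. By i), $\lambda(I')\le\lambda(I)$ whenever the tasks of $I'$ are dominated by distinct tasks of $I$.

Fix $D\ge1$ and write $\varphi(k)=k\,\varepsilon(k,D)=\min\{k^{2/3},\sqrt{kD}\}$. By \emph{rounding to $m$ levels} we mean lowering each computation time, by at most $1/m$, to a value in $\{0,1/m,\dots,(m-1)/m\}$.

\begin{lemma}\label{lem:round}
Let $k\ge1$ be real. If $I$ has at most $k$ tasks and at most $D$ different sizes, then $\mu(I)\le\lambda(I)+28\varphi(k)$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi(k)$ and $\rho=k/\varphi$. If $\rho\le8$, then $\mu(I)\le2k\le16\varphi$. This covers $k\le64$. We now assume that $\rho>8$ and, by induction, that the lemma holds for $k/2$.

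We first reduce the number of types. Let $m=\lceil\rho\rceil\le9\rho/8$ and round $I$ to $m$ levels. By Lemma~\ref{lem:basic}~ii), this lowers $\mu$ by at most $k/m\le\varphi$.

\smallskip\noindent
Case I: $\varphi=\sqrt{kD}$. Let $I'$ be the rounded instance. It has at most $mD\le9\varphi/8$ types.

\smallskip\noindent
Case II: $\varphi=k^{2/3}$. Within each level, sort the tasks by non-increasing size and cut the list into segments of $m$ tasks, the last one possibly shorter. Delete the first segment. In each other segment, raise all sizes to the largest one. The result $I'$ has at most $k/m\le\varphi$ types. Its tasks are dominated by distinct original tasks, taken from the preceding segments. The deleted tasks can be executed in time $2m^2\le3\varphi$.

\smallskip
In both cases $I'$ has no new size and at most $9\varphi/8$ types, and
\[
\lambda(I')\le\lambda(I),\qquad \mu(I)\le\mu(I')+4\varphi .
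\]

Let $g=\lfloor4\rho/9\rfloor\ge\rho/4$. Let $G$ range over the nonempty multisets of at most $g$ tasks whose types occur in $I'$. Consider the following linear program, which has one equation per type:
\[
\text{minimize }\sum_Gy_G\,\mu(G)\quad\text{subject to}\quad\sum_Gy_G\,G=I',\quad y\ge0 .
\]
Applying Lemma~\ref{lem:basic}~iv) to $NI'$ and dividing by $N$ gives a solution of value at most $\mu(NI')/N+k/g$. The optimal value is therefore at most $\lambda(I')+4\varphi$.

An optimal basic solution $y$ is rational and has at most $9\varphi/8$ nonzero entries. The residual instance
\[
I''=I'-\sum_G\lfloor y_G\rfloor G=\sum_G(y_G-\lfloor y_G\rfloor)G
\]
thus has at most $9\varphi g/8\le k/2$ tasks. Taking $N$ to be a common denominator of $y$ shows that $\lambda(I'')\le\sum_G(y_G-\lfloor y_G\rfloor)\mu(G)$. By induction,
\[
\mu(I')\le\sum_G\lfloor y_G\rfloor\mu(G)+\lambda(I'')+28\varphi(k/2)
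\le\lambda(I')+4\varphi+28\varphi(k/2).
\]
The lemma follows because $\varphi(k/2)\le\varphi/\sqrt2$ and $8+28/\sqrt2<28$. \qed
\end{proof}

The next lemma compares a random batch with the whole instance. A \emph{chain} is a list of tasks in which each task dominates the next.

\begin{lemma}\label{lem:sample}
Suppose that $I$ is partitioned into $m\le k$ chains, and let $J$ be a uniformly random set of $k$ of its $n$ tasks. One can choose $J^-\subseteq J$ such that $\lambda(J^-)\le\frac kn\mu(I)$ always holds and $\E|J\setminus J^-|\le4\sqrt{km}$.
\end{lemma}

\begin{proof}
Let $p=k/n$, and let $Q_{c,j}$ be the set of the first $j$ tasks of chain $c$. Put
\[
\Delta_c=\Bigl\lceil\max_{j\ge0}\bigl(|J\cap Q_{c,j}|-pj\bigr)\Bigr\rceil .
\]
We obtain $J^-$ by deleting the first $\Delta_c$ tasks of $J$ in each chain $c$. If the $i$th remaining task has position $j$ in its chain, then $i+\Delta_c-pj\le\Delta_c$, that is, $in\le kj$. In $kI$, the first $kj$ tasks of this chain all dominate it. We can thus assign its $n$ copies to the positions $(i-1)n+1,\dots,in$ of that chain. This gives $\mu(nJ^-)\le\mu(kI)\le k\mu(I)$, which proves the first claim.

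For the second claim, view $J$ as the first $k$ tasks of a random order. Let $J'$ be the first $\kappa$ tasks, where $\kappa$ is an independent binomial variable with parameters $n$ and $p$. Then $J'$ contains each task independently with probability $p$, and $\E|J\setminus J'|\le\sqrt k$. If chain $c$ has $n_c$ tasks, Doob's $L^2$ maximal inequality gives $\E\max_j(|J'\cap Q_{c,j}|-pj)\le2\sqrt{pn_c}$. By the Cauchy--Schwarz inequality,
\[
\E\sum_c\Delta_c\le m+\sqrt k+2\sum_c\sqrt{pn_c}\le m+\sqrt k+2\sqrt{km}\le4\sqrt{km},
\]
as required. \qed
\end{proof}

\begin{theorem}\label{th:upper}
For every capacity $C$, every instance $I$ with $n$ tasks and at most $D$ different sizes, and every $1\le k\le n$,
\[
\BAT_k(I)\le\mu(I)+82\,nC\,\varepsilon(k,D).
\]
In particular, $\BAT_k(I)\le\mu(I)+82\,nCk^{-1/3}$ for every instance.
\end{theorem}

\begin{proof}
Let $J$ be a batch of $k$ tasks, and recall that $C=1$. If $D\le k^{1/3}$, the tasks of each size form a chain, so there are $m\le D$ chains. Otherwise, round $I$ to $m=\lceil k^{1/3}\rceil$ levels, so that each level is a chain. This does not increase $\mu(I)$, and it lowers $\mu(J)$ by at most $\varphi(k)$.

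In both cases $m\le k$ and $\sqrt{km}\le\sqrt2\,\varphi(k)$. Take $J^-$ from Lemma~\ref{lem:sample}, schedule it by Lemma~\ref{lem:round}, and append the deleted tasks. We get
\[
\E\mu(J)\le\frac kn\mu(I)+(28+8\sqrt2+1)\varphi(k)\le\frac kn\mu(I)+41\varphi(k).
\]
A shorter last batch satisfies the same inequality with its own length in place of $k$. Since $\varphi$ is increasing and there are at most $2n/k$ batches, the theorem follows. \qed
\end{proof}

All these operations preserve the property that both resources use the same order. Theorem~\ref{th:upper} therefore also holds if both the batches and the optimum are restricted to such schedules.

\section{Hard Instances}
\label{sec:lower}

We now show that the rate in Theorem~\ref{th:upper} cannot be improved by more than a polylogarithmic factor.

\begin{theorem}\label{th:lower}
There is a constant $c>0$ with the following property. For all $k\ge2^{12}$ and $D\ge8\log k$, there are a capacity $C$ and arbitrarily large instances $I$ with at most $D$ different sizes, with all times at most $C$ and with $C<2m_c$, such that
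\[
\WIN_k(I)\ge\mu(I)+c\,nC\,\frac{\varepsilon(k,D)}{\log^7k}.
\]
\end{theorem}

The idea is as follows. The memory holds a few \emph{tokens}, whose indices form a \emph{word}. A token can be replaced by a fresh copy of itself for free, but changing the word wastes a large time $\tau$. Each \emph{probe} task belongs to one word, and a probe executed under another word wastes, roughly, one time unit. Since a probe has two times, it can encode about $\tau^2$ words. For every $k$ tasks, the scheduler must then pay for about $\tau^2$ changes or about $k$ mismatches. With $k\approx\tau^3$ and $C\approx\tau$, both cost about $Ck^{2/3}$.

\subsection{Task Characteristics}

Fix integers $2\le s\le r$. Let $q=2s+2r\le4r$, $U=\{1,\dots,2s\}$ and $V=\{2s+1,\dots,q\}$. A \emph{word} is a set $w$ consisting of $s$ elements of $U$ and $r$ elements of $V$. The number $d$ of words satisfies
\begin{equation}\label{eq:words}
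d=\binom{2s}{s}\binom{2r}{r}\ge\max\Bigl\{36,\ \frac{4^{s+r}}{4r}\Bigr\},
\end{equation}
because $\binom{2j}{j}\ge4^j/(2\sqrt j)$. Define
\[
T=r4^r,\quad \tau=2rT,\quad \Lambda=128r^2\tau,\quad h=5r\Lambda,\quad C=h+\bigl(q+\tfrac12\bigr)\Lambda .
\]
For $1\le j\le q$, let
\[
x_j=2\tau(q+j),\qquad
f_j=\begin{cases}2^{j-1}&\text{if }j\in U,\\ T+2^{j-2s-1}&\text{if }j\in V.\end{cases}
\]

The tasks are listed in Table~\ref{tab:tasks}. Tokens and digits are called \emph{small}, and checks and probes are called \emph{big}. Fillers are neither. A big task is specified by two sets $\In$ and $\Out$ of small types. Its transfer lasts exactly as long as the computation of one filler and of $\In$. Its computation lasts exactly as long as the transfer of $\Out$.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}
\hline
Task & Communication time & Computation time\\ \hline
Filler $F$ & $0$ & $h$\\ \hline
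Token $X_j$, $1\le j\le q$ & $\Lambda+x_j$ & $\Lambda+x_j$\\ \hline
Digit $Y_j$, $1\le j\le q$ & $\Lambda+f_j$ & $\Lambda+f_j$\\ \hline
Big task & $h+CP(\In)$ & $CM(\Out)$\\ \hline
\end{tabular}

\medskip
\begin{tabular}{|l|c|c|}
\hline
Big task & $\In$ & $\Out$\\ \hline
Check $K_j$, $j\in U$ & $\{X_j\}$ & $\{X_j,Y_j\}$\\ \hline
Check $K_j$, $j\in V$ & $\{X_j,Y_j\}$ & $\{X_j\}$\\ \hline
Probe $P_w$, $w$ a word & $\{Y_j:j\in w\cap U\}$ & $\{Y_j:j\in w\cap V\}$\\ \hline
\end{tabular}
\medskip
\caption{Tasks of the hard instances. All times are integers.}
\label{tab:tasks}
\end{table}

Every small task has size in $[\Lambda,\Lambda+16r\tau]$, and $16r\tau=\Lambda/(8r)$. Hence every multiset $G$ of small tasks satisfies
\begin{equation}\label{eq:small}
|G|\,\Lambda\le CM(G)=CP(G)\le|G|\Bigl(1+\frac1{8r}\Bigr)\Lambda .
\end{equation}
We have $1\le|\In|\le s$ and $1\le|\Out|\le r$, so all times are at most $C$. A big task has size greater than $h$, and
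\begin{equation}\label{eq:cap}
C<2h=2560\,r^54^r .
\end{equation}
Thus $C<2m_c$, and two big tasks are never in memory together.

The \emph{kit} of a word $w$ consists of $P_w$, the tasks $K_j$, $X_j$ and $Y_j$ for each $j\in w$, and $s+r+1$ fillers. It has $\nu=2q+2\le9r$ tasks. The instance $I_N$ contains $N$ kits of every word, so it has $n=Nd\nu$ tasks, of which $Nd$ are probes.

In a kit, each small task occurs in exactly one set $\In$ and in exactly one set $\Out$, and there is one filler per big task. Consequently three totals coincide:
\begin{equation}\label{eq:L}
L:=\sum_{i\text{ big}}(CM_i+CP_i)=CM(I_N)=CP(I_N).
\end{equation}

\begin{lemma}\label{lem:reference}
$L\le\mu(I_N)\le L+dC$.
\end{lemma}

\begin{proof}
The first inequality follows from~\eqref{eq:L}. For the second, treat the words one after the other. For a word $w$, first transfer one token $X_j$ for each $j\in w$, which takes time at most $C$. Then make $N$ passes. A pass executes the checks $K_j$ with $j\in w\cap U$, then $P_w$, then the checks $K_j$ with $j\in w\cap V$.

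The big tasks follow each other without any gap, as in Figure~\ref{fig:round}. While a big task is transferred, the processor computes a filler (transferred in zero time just before) and the tasks of $\In$. While the big task is computed, the link transfers fresh copies of the tasks of $\Out$. In the last pass, tokens are not reloaded.

The tasks of $\In$ are always present when needed. The memory holds at most $s+r$ tokens, at most $r$ digits, and one big task, whose size is $h$ plus at most $s$ small sizes. The total is $h$ plus at most $q$ small sizes, which is at most $C$ by~\eqref{eq:small}. \qed
\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[xscale=0.9,yscale=0.7]
\draw[->] (0,0)--(9.6,0) node[below]{$t$};
\node[left] at (0,1.5) {Comm.};
\node[left] at (0,0.5) {Comp.};
\draw[fill=gray!35] (0,1) rectangle (6,2);   \node at (3,1.5) {$K_j$};
\draw (6,1) rectangle (7.6,2);               \node at (6.8,1.5) {new $X_j$};
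\draw (7.6,1) rectangle (9,2);               \node at (8.3,1.5) {$Y_j$};
\draw (0,0) rectangle (4.4,1);               \node at (2.2,0.5) {$F$};
\draw (4.4,0) rectangle (6,1);               \node at (5.2,0.5) {old $X_j$};
\draw[fill=gray!35] (6,0) rectangle (9,1);   \node at (7.5,0.5) {$K_j$};
\end{tikzpicture}
\caption{A check $K_j$ with $j\in U$, executed without idle time.}
\label{fig:round}
\end{figure}

\subsection{Structure of Feasible Schedules}

Fix any feasible schedule of $I_N$, and let $M$ be its makespan. An instant of $[0,M)$ is \emph{wasted} if the link is idle, or the processor is idle, or no big task is being transferred or computed. By~\eqref{eq:L}, each of these three conditions holds for a total time $M-L$.

Number the big tasks $1,\dots,\ell$ in the order of their execution. Let $\sigma_t$ be the start of the transfer of big task $t$, and let $e_t$ be the end of its computation. Put $e_0=0$ and $\sigma_{\ell+1}=M$, and regard $0$ and $\ell+1$ as fictitious big tasks that come first and last on both resources. Then $e_t\le\sigma_{t+1}$ for all $t$.

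For $1\le t\le\ell$, \emph{round} $t$ is the interval $[e_{t-1},\sigma_{t+1})$, and $\omega_t$ is the wasted time in it. Every instant lies in at most two rounds, so $\sum_t\omega_t\le6(M-L)$. A round is \emph{regular} if $\omega_t<\tau$, and \emph{exact} if $\omega_t<1$. Let $z$ be the number of irregular rounds. Let $y$ be the number of inexact rounds, irregular ones included. Then
\begin{equation}\label{eq:waste}
\tau z\le6(M-L),\qquad y\le6(M-L).
\end{equation}

We follow the small tasks through three sets:
\begin{itemize}[label=$\bullet$]
\item $R_t$ contains those computed between the computations of big tasks $t-1$ and $t$;
\item $S_t$ contains those transferred between the transfers of big tasks $t$ and $t+1$;
\item $A_t$ contains those transferred before the transfer of big task $t$ and computed after the computation of big task $t-1$.
\end{itemize}

\begin{lemma}\label{lem:regular}
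Let round $t$ be regular, and let $\In$ and $\Out$ be the sets of its big task.
\begin{enumerate}[label=\roman*)]
\item $R_t\subseteq A_t$, and $A_{t+1}$ is the disjoint union of $A_t\setminus R_t$ and $S_t$. Both $A_t$ and $A_{t+1}$ have at most $q-|\In|$ tasks.
\item $R_t$ has the same cardinality and the same multiset of token types as $\In$. The same holds for $S_t$ and $\Out$.
\item If the round is exact, then $R_t=\In$ and $S_t=\Out$ as multisets of types.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Three intervals of the round are entirely wasted: $[e_{t-1},\sigma_t)$, the gap between the two operations of big task $t$, and $[e_t,\sigma_{t+1})$. Each is shorter than $\tau<\Lambda$, and so is shorter than any operation of a small task.

A task of $R_t\setminus A_t$ would be transferred and computed within the middle gap, which is impossible. Hence $R_t\subseteq A_t$, and the description of $A_{t+1}$ follows from the definitions.

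The computation of a task of $A_t$ starts no earlier than $e_{t-1}$, so it ends after $\sigma_t$. Thus all of $A_t$ is in memory at time $\sigma_t$. The transfer of a task of $A_{t+1}$ ends by $\sigma_{t+1}$, so it starts before $e_t$. Thus all of $A_{t+1}$ is in memory just before $e_t$. At both moments the big task is in memory too. Each of the two sets therefore has total size at most $(q-|\In|+\frac12)\Lambda$, and~\eqref{eq:small} bounds their cardinalities.

ii) Let $a$ and $b$ be the transfer and computation times of the big task. Consider the interval from $e_{t-1}$ to the start of its computation. The length of this interval exceeds $a$ by an amount in $[0,\omega_t]$. It also exceeds the work done in it by the processor by an amount in $[0,\omega_t]$. That work therefore differs from $a$ by at most $\omega_t$.

The work consists of $R_t$ and some fillers. By i), $CP(R_t)\le CM(A_t)<h$. Moreover $h+\Lambda\le a\le h+(r+1)\Lambda<2h-\tau$. So there is exactly one filler, and
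\[
|CP(R_t)-CP(\In)|\le\omega_t .
\]
Likewise, the length of the interval from the end of the big transfer to $\sigma_{t+1}$ exceeds both $b$ and $CM(S_t)$ by amounts in $[0,\omega_t]$. Hence
\[
|CM(S_t)-CM(\Out)|\le\omega_t .
\]

Let $(G,H)$ be either $(R_t,\In)$ or $(S_t,\Out)$. The total sizes of $G$ and $H$ differ by less than $\tau$, and $|H|\le r$. If $|G|\ne|H|$, they would differ by at least $7\Lambda/8$, by~\eqref{eq:small}. Hence $|G|=|H|$.

A sum of at most $r$ values $f_j$ lies in $[0,\tau)$, since $f_j<2T$. The sums of the values $x_j$ over the tokens of $G$ and of $H$ therefore differ by less than $2\tau$. Both are multiples of $2\tau$, so they are equal. Now $H$ has at most one token, each $x_j$ is at most $4q\tau$, and a sum of two values $x_j$ exceeds $4q\tau$. So $G$ and $H$ have the same tokens.

iii) In an exact round the total sizes are equal, because they are integers. By ii), $G$ and $H$ have the same number $m\le r$ of digits, and thus the same sum of values $f_j$. The powers of two occurring in such a sum add up to at most $r2^{2r-1}<T$. So $G$ and $H$ have the same number of digits with index in $V$, and the same sum of powers of two.

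The digits of $H$ have distinct indices, either all in $U$ or all in $V$. The digits of $G$ therefore lie in the same part, and their $m$ powers of two sum to a number with exactly $m$ ones in binary. If two of these powers were equal, merging them would express this number with $m-1$ powers of two, which is impossible. The powers are thus distinct, and $G=H$. \qed
\end{proof}

A \emph{phase} is a maximal sequence of consecutive regular rounds. There are at most $z+1$ phases. The next lemma says that a phase can serve essentially one word.

\begin{lemma}\label{lem:phase}
Consider a phase that contains $y'$ inexact rounds. There is a set $W\subseteq U\cup V$ such that at most $8r+3ry'$ probes of the phase have a word different from $W$.
\end{lemma}

\begin{proof}
We may assume that the phase contains a probe. For every big task, $\In$ and $\Out$ contain the same tokens. By Lemma~\ref{lem:regular}, the multiset of token types in $A_t$ is therefore unchanged by each round of the phase. Let $W$ be the set of their indices.

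If round $t$ executes a probe, then $|A_{t+1}|\le q-s=s+2r$, and $A_{t+1}$ contains the $r$ digits of $S_t$. Hence $|W|\le s+r$. Every check $K_j$ of the phase has $j\in W$, since its set $R_t\subseteq A_t$ contains a token $X_j$.

Let $\Phi_t$ be the number of digits of $A_t$ with index in $V\setminus W$, minus the number of digits of $A_t$ with index in $U\setminus W$. By Lemma~\ref{lem:regular}, $|\Phi_t|\le q\le4r$ at both ends of the phase, and its rounds act as follows.
\begin{itemize}[label=$\bullet$]
\item An exact round with a check leaves $\Phi$ unchanged.
\item An exact round with a probe $P_w$ increases $\Phi$ by $|w\setminus W|$. This is at least $1$ if $w\ne W$, because $|w|=s+r\ge|W|$.
\item An inexact round changes $\Phi$ by at most $|R_t|+|S_t|\le2r$.
\end{itemize}
Thus at most $8r+2ry'$ probes in exact rounds have a word different from $W$. At most $y'$ probes lie in inexact rounds. \qed
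\end{proof}

Call a probe \emph{served} if its round belongs to a phase and its word is the set $W$ of that phase. A probe outside all phases has its own inexact round, which belongs to no phase. Summing Lemma~\ref{lem:phase} over the phases therefore gives
\begin{equation}\label{eq:unserved}
\#\{\text{unserved probes}\}\le8r(z+1)+3ry .
\end{equation}

\subsection{Random Submission Order}

\begin{proof}[of Theorem~\ref{th:lower}]
Let $s$ be the largest integer with $4^s\le\min\{D/2,k^{1/3}\}$, and let $r$ be the smallest integer with $4^{s+2r}\ge k$. The hypotheses give $s\ge2$, and $4^{3s}\le k$ gives $r\ge s$. Since $4^{s+2r-2}<k$ and $4^s\ge\min\{D,k^{1/3}\}/8$, we have
\begin{equation}\label{eq:param}
r\le\frac{\log k}{4},\qquad 4^{-r}\ge\frac14\sqrt{\frac{4^s}{k}}\ge\frac{\varepsilon(k,D)}{12}.
\end{equation}
The size of $P_w$ depends only on $w\cap U$, so the probes have at most $4^s\le D/2$ sizes. The other tasks have at most $3q+1\le4\log k\le D/2$ sizes.

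Let $N$ be a large multiple of $16k$. For each submission order of $I_N$, take a best schedule satisfying the window condition. Cut both the submission order and the transfer order into \emph{blocks} of $B=16\nu k$ tasks. Each order has $n/B=Nd/(16k)$ blocks. Put $\theta=\lceil32k/d\rceil$, so that $\theta\le k$ by~\eqref{eq:words}.

A probe is \emph{crowded} if its submission block contains at least $\theta$ other probes of the same word. The expected number of such other probes is
\[
\frac{(N-1)(B-1)}{n-1}\le\frac{NB}{n}=\frac{16k}{d}\le\frac\theta2 .
\]
By Markov's inequality, at least $Nd/2$ probes are uncrowded in expectation.

A task is \emph{displaced} if its submission block and its transfer block have different indices. For every $j$, at most $k-1$ of the first $j$ transferred tasks lie outside the first $j$ submitted tasks. Equally many of the first $j$ submitted tasks lie outside the first $j$ transferred tasks. So fewer than $2k$ tasks cross each block boundary, and at most $2kn/B=Nd/8$ tasks are displaced.

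Now consider the probes that are uncrowded, served and not displaced. Those that share a phase and a transfer block have the same word and the same submission block, so there are at most $\theta$ of them. Phases and transfer blocks both correspond to intervals of the sequence of big tasks, so at most $z+n/B$ such pairs occur. The probes considered thus number at most $\theta z+Nd/16$. Together with~\eqref{eq:unserved}, this yields
\[
\frac{Nd}{2}\le\frac{Nd}{8}+\frac{Nd}{16}+8r+\E\bigl[(\theta+8r)z+3ry\bigr].
\]

By~\eqref{eq:words} and $k\le4^{s+2r}$, we have $\theta\le128r4^r+1$. Since $\tau=2r^24^r\ge8\cdot4^r$, it follows that $\theta+8r\le136r4^r\le17r\tau$. By~\eqref{eq:waste}, the bracket is at most $120r(M-L)$. Therefore
\[
\WIN_k(I_N)-L\ge\frac{Nd/4-8r}{120r}.
\]
The quantities $d$, $r$ and $C$ do not depend on $N$. For large $N$, Lemma~\ref{lem:reference} and~\eqref{eq:cap} give
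\[
\WIN_k(I_N)-\mu(I_N)\ge\frac{Nd}{500r}\ge\frac{n}{4500r^2}\ge\frac{nC}{4500\cdot2560\,r^74^r}.
\]
The theorem now follows from~\eqref{eq:param}. \qed
\end{proof}

\subsection{Identical Batches}

The same tasks show that the exponent in Lemma~\ref{lem:round} is best possible. No randomness is involved.

\begin{proposition}\label{prop:gap}
For infinitely many $n$, there is an instance $I$ with $n$ tasks and a capacity $C<2m_c$ such that $\mu(I)\ge\lambda(I)+\Omega(Cn^{2/3}/\log^8n)$.
\end{proposition}

\begin{proof}
Take $s=r$, $N=4^r$ and $I=I_N$. Lemma~\ref{lem:reference}, applied to the multiples of $I$, gives $\lambda(I)=L$. In an optimal schedule of $I$, each phase contains at most $N$ served probes. Since $N+8r\le\tau$, inequalities~\eqref{eq:unserved} and~\eqref{eq:waste} give
\[
Nd\le\tau(z+1)+3ry\le\tau+24r\,(\mu(I)-L).
\]
We have $d\ge4r^2$, so $\tau\le Nd/2$ and $\mu(I)-L\ge Nd/(48r)$. By~\eqref{eq:words} and~\eqref{eq:cap}, this is $\Omega(C\,16^r/r^7)$. The claim follows from $4^r\le n\le9r\,64^r$. \qed
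\end{proof}

Suppose that a long workload consists of copies of this instance and that each copy is one batch. Every batch then represents the workload perfectly, yet the loss per task is still $\Omega(Ck^{-1/3}/\log^8k)$.

\section{Conclusion and Perspectives}
\label{sec:conclusion}

We have determined, up to polylogarithmic factors, the worst-case cost of scheduling randomly ordered data transfers in batches. Table~\ref{tab:summary} collects the results. The number of task sizes matters until it reaches $k^{1/3}$, so workloads with few tile sizes have a better guarantee than heterogeneous ones. The bounds are additive. If the average of $CM_i+CP_i$ is at least $\alpha C$, then $\mu(I)\ge\alpha nC/2$, and Theorem~\ref{th:upper} gives a ratio of $1+O(\varepsilon(k,D)/\alpha)$ to the optimum.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}
\hline
Situation & Upper bound & Lower bound\\ \hline
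$C\ge4.5\,p_{\max}$ & $O(p_{\max}k^{-1/2})$ & $\Omega(p_{\max}k^{-1/2})$\\ \hline
At most $D\le k^{1/3}$ sizes & $O(C\sqrt{D/k})$ & $\Omega(C\sqrt{D/k}\,/\log^7k)$\\ \hline
No restriction & $O(Ck^{-1/3})$ & $\Omega(Ck^{-1/3}/\log^7k)$\\ \hline
\end{tabular}
\medskip
\caption{Worst-case expected loss per task of optimally scheduled random batches, for large $k$. In the second row, the lower bound for $D<8\log k$ comes from Proposition~\ref{prop:ample}.}
\label{tab:summary}
\end{table}

These results are asymptotic, and their constants are too weak to predict the loss at $k=100$. The hard instances depend on $k$. The upper bound assumes that each batch is solved optimally, which is NP-hard when $k$ is part of the input.

Two questions remain besides the logarithmic gap. First, the near-optimal schedule of Lemma~\ref{lem:reference} uses different orders on the two resources. If both the batches and the optimum must use a common order, Theorem~\ref{th:upper} and the example of Proposition~\ref{prop:ample} only place the exponent between $1/3$ and $1/2$. Second, our hard instances have $C<2p_{\max}$, and we do not know at which capacity the exponent $1/2$ takes over.

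\end{document}
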